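# The Critical Angle of Forgetting in (Replay-based) Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan et al. (2025) showed that a two-layer CNN trained on two tasks retains the first when the angle between the task signals is small, and loses it when the angle is large. Their theorem leaves an interval of angles undecided. We solve their model for any fixed number $K$ of tasks: an explicit deterministic recursion gives the limiting margin and the exact test error exponent of every task. For two tasks of equal strength and training time, *forgetting turns from benign to harmful at* $\cos\theta=-(\sqrt5-1)/2$, about $128.17^\circ$. For $K$ tasks, the largest pairwise angle that is always safe shrinks to $\pi/2+\Theta(1/K)$. Replaying one example per label and past task prevents forgetting for all linearly independent, pairwise obtuse signals. For two tasks this covers every obtuse angle below $180^\circ$, and a smaller buffer does not suffice.

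## 1. Introduction

A network trained on one task after another tends to lose what it learned first (McCloskey & Cohen, 1989). Methods for continual learning (CL) resist this by penalizing weight changes (Kirkpatrick et al., 2017), reserving parameters for each task, or replaying stored examples (Rebuffi et al., 2017). A theory should say which task sequences cause forgetting and how much replay prevents it.

Sharp answers exist mainly for linear models (Evron et al., 2022; 2023). For a network that learns its features, Wan et al. (2025) related forgetting to the angle $\theta$ between two task signals. For constants $C_1<C_2<1$, their theorem gives benign forgetting when $\cos\theta\ge-C_1$ and harmful forgetting when $\cos\theta<-C_2$. Replay extends the benign range to $\cos\theta\ge-(1+C_2)/2$. With cubic activation and equal signal norms, their constants leave the angles between about $119^\circ$ and $141^\circ$ open, and the replay guarantee ends near $153^\circ$.

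Later work treats many tasks, but assumes nonnegative correlations and unlimited replay (Ding et al., 2026), or replaces gradient descent by exact regularized minimization (Schliserman et al., 2026). We keep the model and the algorithm of Wan et al. and compute the outcome of training to leading order.

### 1.1. Problem Setup

**Definition 1.1.** Let $\mu_1,\dots,\mu_K\in\mathbb R^d$ be nonzero, and let $P$ be the orthogonal projection onto their span. A sample $(x,y)\sim\mathcal D_k$ has a uniform label $y\in\{\pm1\}$ and two patches. One is the signal $y\mu_k$. The other is independent noise $\xi\sim N(0,\sigma_k^2(I-P))$.

Task $k$ supplies a set $S_k$ of $n_k$ independent samples. The network $f$ is trained with the logistic loss $\ell(z)=\log(1+e^{-z})$. We measure forgetting by the test error $\mathrm{Err}_k=\mathbb P_{\mathcal D_k}[y\ne\operatorname{sign}f(W,x)]$ after the last task. Write $\mathrm{SNR}_k=\|\mu_k\|/(\sigma_k\sqrt d)$.

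### 1.2. Main Contributions

**Theorem 1.2** (Informal). *Suppose that $n_k\mathrm{SNR}_k^q=\widetilde\Omega(1)$, where $q>2$ is the degree of the activation. Let the signals have equal norms and the tasks equal training time. With high probability:*

1. *For two tasks, $\mathrm{Err}_1\to0$ if $\cos\theta>-\frac{\sqrt5-1}2$, and $\mathrm{Err}_1\to1$ if $\cos\theta<-\frac{\sqrt5-1}2$.*
2. *For almost every sequence of $K$ signals, a $K$-step recursion gives all limiting margins. No task is forgotten if all pairwise cosines are at least $-\frac2{5(K-1)}$. For $K\ge5$, cosines of magnitude just above $\frac1{K-2}$ can give $\mathrm{Err}_1\to1$.*
3. *For linearly independent, pairwise obtuse signals, replaying one example of each label from each past task gives $\mathrm{Err}_k\to0$ for all $k$.*

These statements improve on Wan et al. in three ways.

- Their two constants are replaced by one explicit threshold, which we also compute for unequal norms and training times.
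- The analysis covers many tasks. A task can be lost completely even though every pair of tasks is far inside the benign range.
- Replay works up to $180^\circ$, with the smallest possible buffer and without stopping the new task early.

## 2. Preliminaries

**Notation.** Let $z_\pm=\max\{\pm z,0\}$ and $z^{\langle q\rangle}=z_+^q-z_-^q$. Unmarked norms are Euclidean or operator norms. Put
$$p=q-2,\quad s=\|\mu_1\|,\quad e_k=\mu_k/s,\quad G_{kl}=\langle e_k,e_l\rangle,\quad n=\max_kn_k,\quad B=\max_k\max\{\|\mu_k\|,\sigma_k\sqrt d\}.$$

**Neural Network Model.** With $\sigma(z)=z_+^q$ and width $m$,
$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\big[\sigma(\langle w_{j,r},x^{(1)}\rangle)+\sigma(\langle w_{j,r},x^{(2)}\rangle)\big].$$

**Training Algorithm.** The weights start with independent $N(0,\sigma_0^2)$ entries. Task $k$ continues from the current weights with $t_k$ steps of gradient descent, of step size $\eta_k$, on the average loss over its training set. In standard CL this set is $S_k$. With replay it also contains a buffer of at most $Kn_k$ earlier examples, chosen by any rule that depends only on $S_1,\dots,S_{k-1}$. Define
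$$\alpha=\sigma_0sm^{-1/q},\quad \beta_k=\sigma_0\sigma_k\sqrt d,\quad h_k=q\eta_ks^2m^{-2/q},\quad L_k=\log(h_kt_k),$$
and put $L=L_1$, $\Lambda=L^{1/q}$ and $\iota=\log(mn)$.

## 3. Main Results

Fix $q$, $K$, the matrix $G$, and positive numbers $\lambda_1=1,\lambda_2,\dots,\lambda_K$. Constants in $O,\Omega,\Theta$ depend only on these data.

**Condition 3.1.** *For a sufficiently large $C$ and all $k$:*

1. *$d\ge C(n^2\iota+mn)$ and $m,n_k\ge C$.*
2. *$n_k\mathrm{SNR}_k^q\ge C\iota^{q/2}$.*
3. *$\sigma_0B\le\iota^{-C}n^{-1/p}$ and $\eta_kB^2\le\iota^{-C}L^{-2}$.*
4. *$h_kt_k\ge C\alpha^{-p}$ and $|L_k/L-\lambda_k|\le1/C$.*

We write $o(1)$ for a quantity that tends to zero as $C\to\infty$, uniformly in the remaining parameters. Thus a constant $C$ achieves any prescribed accuracy and confidence.

For comparable noise levels, items 1–3 follow, up to logarithmic factors, from the assumptions of Wan et al. Item 4 asks for $t_k\gtrsim m\eta_k^{-1}\sigma_0^{2-q}s^{-q}$, the first term of their training time. If all products $\eta_kt_k$ are equal, then $\lambda_k=1$.

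**Definition 3.2** (Limit recursion). Let $\varphi_\tau(z)=z\,(1-\tau\operatorname{sign}(z)|z|^p)^{-1/p}$. Start with an empty list $U_0$. To obtain $U_k$, compute $z_u=\langle u,e_k\rangle$ for $u\in U_{k-1}$ and apply one of two rules.

- *Reuse.* If some $z_u>0$, take the least $\tau\in[0,(\max_uz_u)^{-p})$ with $\sum_u\varphi_\tau(z_u)^{\langle q\rangle}\ge\lambda_k$. Replace each $u$ by $u+(\varphi_\tau(z_u)-z_u)e_k/G_{kk}$.
- *Recruitment.* If all $z_u<0$ and $e_k\notin\operatorname{span}(e_1,\dots,e_{k-1})$, replace each $u$ by $u-z_ue_k/G_{kk}$. Then append $\lambda_k^{1/q}e_k/G_{kk}$.

The sequence is *regular* if one of the rules applies at every step. In that case put
$$\Gamma_k=\sum_{u\in U_K}\langle u,e_k\rangle^{\langle q\rangle}.$$

Almost every sequence is regular. Indeed, for linearly independent signals, the vectors in $U_{k-1}$ are nonzero and do not depend on $e_k$.

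**Theorem 3.3** (Standard CL). *Assume Condition 3.1 and a regular sequence. With probability $1-o(1)$, the final training loss is $O(e^{-L_K})$, and the test loss on task $K$ is at most $O(e^{-L_K})+\exp(-\Omega(m^{2/q}/\beta_K^2))$. Moreover, for each $k$ with $\Gamma_k\neq0$,*
$$\exp\Big(-(1+o(1))\frac{(mL|\Gamma_k|)^{2/q}}{2\beta_k^2}\Big)=\begin{cases}\mathrm{Err}_k&\text{if }\Gamma_k>0,\\ 1-\mathrm{Err}_k&\text{if }\Gamma_k<0.\end{cases}$$

**Corollary 3.4** (Two tasks). *Assume Condition 3.1 with $K=2$ and any angle $\theta\in[0,\pi]$. Let*
$$R=\lambda_2^{1/q}\frac{\|\mu_1\|}{\|\mu_2\|},\qquad c_*=\frac{\sqrt{R^2+4}-R}2 .$$
*With probability $1-o(1)$, we have $\mathrm{Err}_2\le\exp(-\Omega(m^{2/q}/\beta_2^2))$ and:*

1. *If $\cos\theta>-c_*$, then $\mathrm{Err}_1\le\exp(-\Omega(m^{2/q}/\beta_1^2))$.*
2. *If $\cos\theta<-c_*$, then $\mathrm{Err}_1\ge1-\exp(-\Omega(m^{2/q}/\beta_1^2))$.*

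For $R=1$ the threshold is $c_*=(\sqrt5-1)/2$, whatever the value of $q$. Since $c_*\to0$ as $\lambda_2\to\infty$, every obtuse angle becomes harmful if the second task is trained long enough.

Our error rate differs from the rate $\exp(-\Omega(m^{2q-2}n^{2q}))$ stated by Wan et al. For $q\ge4$ their assumptions allow $\beta_1=\widetilde\Theta(1/(mn))$. Theorem 3.3 then gives an exponent of order $\widetilde\Theta(m^{2+2/q}n^2)$, so the faster rate cannot hold in general. Its derivation (their Lemma F.21) uses a Lipschitz constant for $\sigma$ that is valid only on a bounded set.

**Corollary 3.5** (Many tasks). *Let $K\ge2$, and let all $G_{kk}$ and $\lambda_k$ equal $1$.*

1. *If the sequence is regular and all $G_{kl}\ge-\frac2{5(K-1)}$, then all $\Gamma_k>0$.*
2. *If $K\ge5$ and $c>\frac1{K-2}$, there is a regular sequence with $|G_{kl}|\le c$ for all $k\neq l$ and $\Gamma_1<0$.*

**Theorem 3.6** (Replay-based CL). *Assume Condition 3.1. Let the signals be linearly independent, with $G_{kl}<0$ for $k\neq l$. With probability $1-o(1)$:*

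1. *At the end of each task $k$, the training loss is $O(e^{-L_k})$. At that time, every task $l\le k$ with both labels present in the training set has test error at most*
$$\exp\Big(-(1-o(1))\frac{(m(L_k-\log n))^{2/q}}{2\beta_l^2}\Big)=o(1).$$
2. *If $K=2$, $\cos\theta<-c_*$, and the buffer lacks one of the two labels, then $\mathrm{Err}_1\ge\frac12-o(1)$.*

Beyond the critical angle, two stored examples are therefore necessary and sufficient.

## 4. Proof Roadmap

We call the neurons $w_{j,\cdot}$ *group $j$*, and the examples of task $k$ with label $y$ *class $(k,y)$*. Define
$$v_{j,r}=jsm^{-1/q}Pw_{j,r},\qquad a^k_{j,r}=\langle v_{j,r},e_k\rangle .$$
Initially the $v_{j,r}$ are independent $N(0,\alpha^2P)$ vectors. An input of class $(k,y)$ satisfies
$$yf=M_{k,y}+\frac1m\sum_r\big[\sigma(\langle w_{y,r},\xi\rangle)-\sigma(\langle w_{-y,r},\xi\rangle)\big],\qquad M_{k,y}=\sum_r(a^k_{y,r})_+^q-\sum_r(a^k_{-y,r})_-^q.\tag{4.1}$$

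Let $h$ be the current value of $h_k$, and $N$ the size of the current training set. Put $\Delta_{k,y}=\frac hN\sum_i|\ell'_i|$, summed over the training examples of class $(k,y)$, where $\ell_i'=\ell'(y_if(W,x_i))$. Then $\sum_{k,y}\Delta_{k,y}\le h$. The noise is orthogonal to all signals, so one gradient step maps a neuron of group $j$ exactly to
$$v'=v+\sum_k\big[\Delta_{k,j}(a^k)_+^{q-1}+\Delta_{k,-j}(a^k)_-^{q-1}\big]e_k.\tag{4.2}$$
The *clock* of class $(k,y)$ over a set of steps is $\tau_{k,y}=pG_{kk}\sum_t\Delta_{k,y}(t)$.

We write $\kappa$ for any quantity of absolute value at most $\iota^{-\Omega(C)}$, and $\omega$ for any bound of the form $\alpha\iota^{O(1)}$. Exponents written $O(1)$ never depend on $C$. By Condition 3.1, each of $\kappa\iota^{O(1)}$, $n\alpha^p$, $m\omega^q$ and $hL^2$ is of type $\kappa$.

**Lemma 4.1.** *Let $a\neq0$ and $a'=a+g|a|^{q-1}$, with $g|a|^p=\kappa$. Then $a'$ has the sign of $a$, and*
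$$|a'|^{-p}=|a|^{-p}-\operatorname{sign}(a)(1+\kappa)pg.$$

*Proof.* Expand $|a'|^{-p}=|a|^{-p}(1+\operatorname{sign}(a)g|a|^p)^{-p}$. ∎

So $|a|^{-p}$ is almost linear in the clock, and a single positive neuron bounds the clock of its class. Bounded clocks in turn control the noise. Let $W^\perp$ be the $2m\times d$ matrix with rows $(I-P)w_{j,r}$. All lemmas below hold on one event of probability $1-o(1)$.

**Lemma 4.2.** *Suppose that, up to some iterate, every class has clock $O(\alpha^{-p})$ during its own task and $O(1)$ afterwards. Up to that iterate, all training noise patches satisfy $|\langle w_{j,r},\xi\rangle|\le1$, and all singular values of $W^\perp$ are $(1+o(1))\sigma_0\sqrt d$.*

Each training margin is then within $1$ of the corresponding $M_{l,y}$. Hence, during task $k$,
$$\Delta_{l,y}=O(he^{-M_{l,y}})\ \text{ for all }l,\qquad \Delta_{k,y}=\Theta\big(h/(1+e^{M_{k,y}})\big).\tag{4.3}$$

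**Lemma 4.3.** *Suppose that $W^\perp$ is as in Lemma 4.2 and $|M_{k,y}|=\Omega(1)$. For a test point of class $(k,y)$, the probability that $yf$ does not have the sign of $M_{k,y}$ is $\exp(-(1+o(1))(m|M_{k,y}|)^{2/q}/(2\beta_k^2))$.*

### 4.1. Proof Sketch for Continual Learning

Each new task finds a positively aligned neuron in each group. If its signal has a new direction, one neuron leads all the others.

**Lemma 4.4.** *There are constants $b_1>\dots>b_K>0$ such that the following hold at the start of each task $k$, in each group, with or without replay.*

1. *If every class $(l,y)$ with $l<k$ has total clock at most $2(\alpha b_l)^{-p}$, then some neuron has $a^k\ge\alpha b_k$.*
2. *If $e_k\notin\operatorname{span}(e_1,\dots,e_{k-1})$, the two largest values of $a^k$ differ by at least $\alpha/\iota$.*

In the next lemma, time is counted from the start of task $k$.

**Lemma 4.5.** *In standard CL, for any $G$, the following hold throughout task $k$.*

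1. *$\sum_{j,r}\|v_{j,r}\|^q=O(L)$ and $\tau_{k,y}\le2(\alpha b_k)^{-p}$. In particular, Lemma 4.2 applies.*
2. *Each $a=a^k_{j,r}$ keeps its sign, and*
$$|a(t)|^{-p}=|a(0)|^{-p}+(1+\kappa)\cdot\begin{cases}-\tau_{k,j}(t)&\text{if }a>0,\\ \tau_{k,-j}(t)&\text{if }a<0.\end{cases}\tag{4.4}$$
3. *$M_{k,y}$ is nondecreasing, is at least $1$ at the midpoint of the task, and never exceeds $\max\{M_{k,y}(0),L_k\}+O(\log L)$.*
4. *If group $y$ has a neuron with $a^k\ge1/2$ at the midpoint, then $M_{k,y}(t_k)\ge L_k-O(1)$.*

If a large neuron is already positively aligned, the clock stays of order $\Lambda^{-p}$ and small neurons barely move. Otherwise the clock runs until the leading small neuron becomes large. By then the old large neurons have been projected onto $e_k^\perp$. These are the two rules of Definition 3.2.

**Lemma 4.6.** *Suppose that the first $k$ tasks form a regular sequence. After task $k$, each group has one* active *neuron for each $u\in U_k$, with $v=\Lambda(u+o(1))$. All other neurons are* dormant*, meaning $\|v\|\le\omega$.*

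### 4.2. Proof Sketch for Replay Methods

With replay, margins are no longer monotone. We show instead that each class keeps a neuron that responds positively to it and to essentially no other task. That neuron bounds the future clock of the class by a constant. Consequently old classes cannot disturb recruitment, and the noise in the stored examples is not memorized.

**Lemma 4.7.** *In the setting of Theorem 3.6, Lemma 4.2 applies throughout training. At the end of task $k$, the training loss is $O(e^{-L_k})$.*

## 5. Experiments

We ran no new experiments. On MNIST without replay, Wan et al. report benign forgetting at $30.19^\circ$ and $102.97^\circ$, and harmful forgetting at $140.26^\circ$ and $153.90^\circ$. The value $128.17^\circ$ separates these cases. This is only a consistency check, since MNIST does not follow Definition 1.1.

## 6. Conclusion and Future Work

In this model, sequential training reduces to a recursion on at most $K$ vectors. It gives the exact critical angle for two tasks and the order of the safe range for many. Our results keep $K$ and $G$ fixed and do not decide the boundary case $\Gamma_k=0$. The best constant in Corollary 3.5 remains open, as does replay for sequences that mix acute and obtuse angles.

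## A. Related Work

### A.1. Feature Learning Theory

The data model and the expansion of the weights in training noise vectors come from Cao et al. (2022). Bounding the test error by Gaussian concentration follows Kou et al. (2023). The amplification of a small initial lead by superlinear growth appears in Allen-Zhu & Li (2020) and Ge et al. (2021). Lemma 4.4(2) is an elementary relative of anti-concentration for Gaussian maxima (Chernozhukov et al., 2015). Appendix D uses the standard relation between norm growth and margins in homogeneous networks (Lyu & Li, 2020).

### A.2. Theoretical Analysis of CL

The closest work is Wan et al. (2025). They identified the two competing terms in (C.2) below, up to constant factors, and observed that one neuron dominates after long training. Our proofs do not use their lemmas.

Lee et al. (2022) proposed that forgetting reflects a trade-off between reusing nodes and activating new ones. Definition 3.2 makes this exact in the present model. Evron et al. (2022; 2023) describe linear CL by sequential projections. Schliserman et al. (2026) extend that description to minimizers of weakly regularized objectives for homogeneous networks, whereas our recursion describes unregularized gradient descent. Ding et al. (2026) study full replay for a cubic network with nonnegatively correlated signals, and leave bounded buffers to future work.

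## B. Preliminary Lemmas

For a training noise patch of task $k$, write $\hat\xi=\xi/(\sigma_k\sqrt d)$.

**Lemma B.1.** *With probability $1-o(1)$:*

1. *Each label occurs at least $n_k/4$ times in each $S_k$.*
2. *All training patches satisfy $\|\hat\xi\|^2\le2$, and distinct ones satisfy $|\langle\hat\xi,\hat\xi'\rangle|=O(\sqrt{\iota/d})$.*
3. *At initialization, $|\langle w_{j,r},\hat\xi\rangle|=O(\sigma_0\sqrt\iota)$ and $\|v_{j,r}\|=O(\alpha\sqrt\iota)$.*
4. *At initialization, all singular values of $W^\perp$ are $(1+o(1))\sigma_0\sqrt d$.*

*Proof.* Items 1–3 follow from Hoeffding, chi-square and Gaussian tail bounds, with a union bound. For item 4, the singular values of a $2m\times d'$ standard Gaussian matrix with $d'\ge 2m$ lie within $\sqrt{2m}+x$ of $\sqrt{d'}$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). Take $d'=d-\operatorname{rank}P$ and $x=\sqrt m$. ∎

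*Proof of Lemma 4.2.* The change in $(I-P)w_{j,r}$ since initialization has the form $\sum_i\rho_i\hat\xi_i$. We show by induction on the step that all $|\rho_i|\le\sigma_0$.

This bound, Lemma B.1 and $d\ge n^2\iota$ give $|\langle w_{j,r},\hat\xi_i\rangle|=O(\sigma_0\sqrt\iota)$. Hence $|\langle w_{j,r},\xi_i\rangle|\le1$, and the values $|\ell_i'|$ within one class differ by at most a factor $e^2$.

For an example $i$ of task $k$, let $D_i=\sum_t\frac hN|\ell'_i|$ over the steps that use it. Its own task contributes $O(\alpha^{-p}/n_k)$. Later tasks contribute $O(1)$, which is smaller because $n\alpha^p=\kappa$. Using $q\eta/m=hs^{-2}m^{-p/q}$ and summing the gradient updates,
$$|\rho_i|\le D_i\,s^{-2}m^{-p/q}\,O(\sigma_0\sqrt\iota)^{q-1}(\sigma_k\sqrt d)^q=O\Big(\frac{\sigma_0\,\iota^{(q-1)/2}}{n_k\mathrm{SNR}_k^q}\Big)\le\sigma_0.$$
This closes the induction. The Gram matrix of the $\hat\xi_i$ has norm $O(1)$. So $W^\perp$ moves by $O(\sigma_0\sqrt{mn})=o(\sigma_0\sqrt d)$ in Frobenius norm. ∎

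*Proof of Lemma 4.3.* The vector $Z=W^\perp\xi$ is centered Gaussian, with covariance $\beta_k^2(I+o(1))$ in operator norm. Put $x=(m|M_{k,y}|)^{1/q}$. Then $\mathbb E\|Z\|_q=O(m^{1/q}\beta_k)=o(x)$.

By (4.1), a sign change requires $\|Z\|_q\ge x$. Since $\|\cdot\|_q\le\|\cdot\|_2$, this norm is a $(1+o(1))\beta_k$-Lipschitz function of a standard Gaussian vector. A $b$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-u^2/(2b^2)}$. This gives the upper bound.

For the lower bound, let $Z_1$ be a coordinate whose term in (4.1) opposes $M_{k,y}$. Gaussian regression gives $Z=Z_1\mathbf b+Z'$, with $Z'$ independent of $Z_1$ and $\mathbf b$ within $o(1)$ of the corresponding basis vector. With probability at least $1/2$, we have $\|Z'\|_q=O(m^{1/q}\beta_k)=o(x)$. On this event the sign changes whenever $Z_1\ge(1+o(1))x$, for a suitable $o(1)$. Since $x/\beta_k\to\infty$, the Gaussian tail of $Z_1$ gives the matching bound. ∎

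*Proof of Lemma 4.4.* (1) Set $b_1=1$. For any fixed constants $b_k$, with probability $1-o(1)$ each group has a neuron starting within $\alpha b_k/(2\|e_k\|)$ of the point $2\alpha b_ke_k/G_{kk}$, because $m\ge C$.

While this neuron stays within twice that distance, it has $a^k\ge\alpha b_k$ and norm $O(\alpha b_k)$. By (4.2) and the clock bounds, its total displacement before task $k$ is then $O(\alpha b_k(b_k/b_{k-1})^p)$. The constant here does not depend on the $b_l$. Choosing each ratio $b_k/b_{k-1}$ small keeps the neuron in the larger ball.

(2) Let $\nu$ be a unit vector in $\operatorname{span}(e_1,\dots,e_k)$ orthogonal to the earlier signals. All patches used before task $k$ are orthogonal to $\nu$. The components of the weights along $\nu$ have therefore neither changed nor influenced training. Conditionally on everything else, $a^k_{j,r}=x_r+\zeta\alpha Z_r$, where the $x_r$ are fixed, $\zeta=|\langle\nu,e_k\rangle|>0$, and the $Z_r$ are independent standard normals.

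Put $\epsilon=1/(\zeta\iota)$. Given the other $Z_{r'}$, neuron $r$ leads exactly when $Z_r$ exceeds some threshold $z$. It leads by less than $\alpha/\iota$ exactly when $z<Z_r<z+\epsilon$. The normal hazard rate is increasing and is at most $u+1$ at $u\ge0$. So for $z\le2\sqrt\iota$,
$$\mathbb P(z<Z_r<z+\epsilon)\le\epsilon(2\sqrt\iota+2)\,\mathbb P(Z_r>z).$$
The probabilities of leading sum to one. Hence a small gap has probability at most $\epsilon(2\sqrt\iota+2)+m\,\mathbb P(Z_1>2\sqrt\iota)=o(1)$. ∎

## C. Standard CL

### C.1. Signal Learning

*Proof of Lemma 4.5.* We use induction on $k$. At the start of the task, $\sum\|v\|^q=O(L)$ and Lemma 4.4(1) applies. Put $\bar M_y=\max\{M_{k,y}(0),L_k\}=O(L)$. Consider the steps taken while $M_{k,y}\le\bar M_y+L$ for both labels.

By (4.2), every $a^k$ is nondecreasing. So $M_{k,y}$ is nondecreasing, and the negative sum in (4.1) stays $O(L)$. The positive sum is then $O(L)$ as well. Thus $|a^k|=O(\Lambda)$, and Lemma 4.1 gives (4.4). Neurons move only along $e_k$, so $\sum\|v\|^q=O(L)$.

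Apply (4.4) to the neuron from Lemma 4.4(1). The left side is positive, so $\tau_{k,y}\le2(\alpha b_k)^{-p}$. Hence Lemma 4.2 and (4.3) hold.

One step raises $M_{k,y}$ by
$$O\Big(\Delta_{k,y}\sum_{j,r}|a^k_{j,r}|^{2q-2}\Big)=O(\Delta_{k,y}L^2)=o(1).$$
By (4.3), the steps with $M_{k,y}\ge\bar M_y+2\log L$ raise it by $O(ht_ke^{-L_k})=O(1)$ in total. So $M_{k,y}\le\bar M_y+2\log L+O(1)$, and the provisional bound $\bar M_y+L$ is never reached.

If $M_{k,y}<1$ at the midpoint, (4.3) gives $\tau_{k,y}=\Omega(ht_k)=\Omega(C\alpha^{-p})$. This contradicts the clock bound for large $C$.

Under the hypothesis of item 4, Lemma 4.1 bounds the clock of the second half by $O(1)$. By (4.3) and monotonicity, $ht_k/(1+e^{M_{k,y}(t_k)})=O(1)$, which is the claim. ∎

*Proof of Lemma 4.6.* We use induction on $k$. Initially all neurons are dormant. The dormant neurons together contribute at most $2m\omega^q=o(1)$ to any margin.

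*Recruitment.* All active neurons start with $a^k<0$. In group $y$, the largest starting value $\bar a$ of $a^k$ therefore belongs to a dormant neuron, the *leader*, and $\alpha b_k\le\bar a\le\omega$. Applying (4.4) to the leader gives $\tau_{k,y}\le(1+\kappa)\bar a^{-p}$.

By Lemma 4.4(2), any other positive neuron of the group starts at or below $\bar a-\alpha/\iota$. It therefore satisfies
$$a(t)^{-p}\ge(\bar a-\alpha/\iota)^{-p}-(1+\kappa)\bar a^{-p}\ge\bar a^{-p}\Big(\frac{p\alpha}{\iota\bar a}-|\kappa|\Big)\ge\bar a^{-p}\iota^{-O(1)}.\tag{C.1}$$
So it remains dormant. Dormant neurons with $a^k\le0$ also remain dormant, since $|a^k|$ does not grow.

At the midpoint $M_{k,y}\ge1$, so the leader has $a^k\ge1/2$. This has two consequences. First, $M_{k,y}(t_k)=L_k+O(\log L)$ by Lemma 4.5. Second, $(1+\kappa)\tau_{k,y}\ge\bar a^{-p}-2^p\to\infty$.

By (4.4), the old active neurons thus end with $a^k=o(1)$. They move only along $e_k$, so up to $o(1)$ they are projected onto $e_k^\perp$. The leader carries the whole margin up to $o(1)$, and ends at $\Lambda(\lambda_k^{1/q}e_k/G_{kk}+o(1))$.

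*Reuse.* Each group starts with a neuron having $a^k=\Omega(\Lambda)$. By (4.4), $\tau_{k,y}=O(\Lambda^{-p})$ and dormant neurons remain dormant. Lemma 4.5 gives
$$M_{k,y}(t_k)=\max\{M_{k,y}(0),L_k\}+O(\log L).$$

Take any sequence of instances with $C\to\infty$, and pass to a subsequence on which $\Lambda^p\tau_{k,y}\to\tau_y$ for both labels. The final coordinates are $O(\Lambda)$, so $\tau_y<(\max_uz_u)^{-p}$. By (4.4), the final value of $a^k/\Lambda$ for the neuron $u$ of group $j$ tends to $\varphi_{\tau_j}(z_u)$ if $z_u>0$. It tends to $\varphi_{\tau_{-j}}(z_u)$ if $z_u<0$, and to $0$ if $z_u=0$.

Both sums in $M_{k,y}$ are driven by the clock of class $(k,y)$. With $F(\tau)=\sum_u\varphi_\tau(z_u)^{\langle q\rangle}$, we obtain $F(\tau_y)=\max\{F(0),\lambda_k\}$. The function $F$ is strictly increasing, so both $\tau_y$ equal the value in Definition 3.2. The sequence was arbitrary, so the convergence is uniform. ∎

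### C.2. Forgetting

*Proof of Theorem 3.3.* Lemma 4.6 and (4.1) give $M_{k,y}=(\Gamma_k+o(1))L$ for both labels. Lemma 4.3 then gives the test errors.

The proof of Lemma 4.6 verified the hypothesis of Lemma 4.5(4), so $M_{K,y}\ge L_K-O(1)$. With Lemma 4.2 this bounds the training loss.

Let $X$ be the noise term in (4.1) for a test point. The test loss is at most $O(e^{-L_K})+\mathbb E[(1+|X|)\mathbf 1_{|X|>1}]$. We have $\mathbb EX^2=O(1)$, and the proof of Lemma 4.3 gives $\mathbb P(|X|>1)\le\exp(-\Omega(m^{2/q}/\beta_K^2))$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Corollary 3.4.* Lemma 4.5 gives $M_{2,y}\ge1$. By Lemma 4.3, it remains to show that $M_{1,y}$ has the claimed sign and is bounded away from zero.

If $\cos\theta\ge0$, then (4.2) shows that no $a^1$ decreases during task 2. Hence $M_{1,y}\ge1$ persists.

If $-1<\cos\theta<0$, both steps are recruitments, and $U_2$ consists of $e_1-G_{12}e_2/G_{22}$ and $\lambda_2^{1/q}e_2/G_{22}$. Thus $M_{1,y}=(\Gamma_1+o(1))L$ with
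$$\Gamma_1=(1-\cos^2\theta)^q-(R|\cos\theta|)^q.\tag{C.2}$$
This is positive for $|\cos\theta|<c_*$ and negative for $|\cos\theta|>c_*$.

If $\cos\theta=-1$, then (4.1) gives $M_{1,y}=-(\|\mu_1\|/\|\mu_2\|)^qM_{2,-y}\le-\Omega(1)$. ∎

*Proof of Corollary 3.5.* (1) Put $c=\frac2{5(K-1)}$. Let $x_l\ge0$ be the vector, indexed by $U_K$, of the coefficients of $e_l$ added at step $l$. A list entry counts as zero before it is appended. We prove $\|x_l\|_q\le6/5$ by induction.

Let $z$ and $z'=z+x_k$ list the inner products with $e_k$ before and after step $k$. Since $z\ge-c\sum_{l<k}x_l$, we have $\|z_-\|_q\le12/25$. No entry crosses zero during the step, so $x_k^q\le z'^{\langle q\rangle}-z^{\langle q\rangle}$ entrywise. Both rules give $\sum z'^{\langle q\rangle}=\max\{1,\sum z^{\langle q\rangle}\}$. Therefore
$$\|x_k\|_q\le\big(1+\|z_-\|_q^q\big)^{1/q}\le\sqrt{1+(12/25)^2}<6/5.$$

Let $z''$ list the final inner products with $e_k$. Then $z''\ge z'-c\sum_{l>k}x_l$ and $z''\ge-c\sum_{l\ne k}x_l$. As $\|z'_+\|_q\ge1$, we get $\|z''_+\|_q\ge13/25$ and $\|z''_-\|_q\le12/25$. Hence $\Gamma_k>0$.

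(2) Since $K\ge5$, we can choose $c_0\in(\frac1{K-2},c)$ with $2(K-2)c_0^2<1$. For distinct $k,l\ge3$, set
$$G_{12}=\epsilon,\qquad G_{1k}=-c_0,\qquad G_{2k}=\frac{c_0+\epsilon}{1-\epsilon},\qquad G_{kl}=0.$$
At $\epsilon=0$ we have $\|G-I\|=c_0\sqrt{2(K-2)}<1$. So for small $\epsilon>0$ this is a Gram matrix with off-diagonal entries of magnitude at most $c$.

By induction, every step $k\ge2$ is a reuse step with a single vector and $z_u=\epsilon$. It produces $u=e_1+(1-\epsilon)\sum_{l=2}^ke_l$. At the end,
$$\langle u,e_1\rangle=1+(1-\epsilon)\big(\epsilon-(K-2)c_0\big),$$
which is negative for small $\epsilon$. ∎

## D. Proof of Replay-based Methods

### D.1. Behavior of the Neurons

By (4.2), each neuron can be written as $v=v^{\rm init}+\sum_l\gamma^le_l$. Each $\gamma^l$ is nondecreasing and vanishes before task $l$. The following four facts hold as long as all neurons have norm $O(\Lambda)$.

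**(R1)** *A nonpositive $a^l$ stays nonpositive. While $a^l>0$ in group $y$, the quantity $(a^l)^{-p}$ decreases by at most $1+\kappa$ times the elapsed clock of class $(l,y)$.*

Updates from other tasks can only lower $a^l$, because $G_{ll'}<0$. Lemma 4.1 handles the update from task $l$.

**(R2)** *Both $\|v\|$ and $\sum_l\gamma^l$ are $O(\max_l(a^l)_++\alpha\sqrt\iota)$.*

Let $\tilde v=v-v^{\rm init}$. Linear independence gives $\sum_l\gamma^l=O(\|\tilde v\|)$. The claim follows from
$$\|\tilde v\|^2=\sum_l\gamma^l\langle\tilde v,e_l\rangle\le O(\|\tilde v\|)\big(\max_l(a^l)_++\alpha\sqrt\iota\big).$$

**(R3)** *A neuron with $a^k>0$ at the start of task $k$ has $\sum_l\gamma^l=O(\alpha\sqrt\iota)$ at that time.*

Indeed, at that time $a^k=\langle v^{\rm init},e_k\rangle-\sum_{l<k}\gamma^l|G_{lk}|$.

**(R4)** *Suppose that, over an interval, a neuron of group $y$ has $\gamma^l=\Omega(1)$ and $a^{l'}\le\omega$ for all $l'\ne l$. Then $a^l=\Omega(1)$, and the clock of class $(l,y)$ over the interval is $O(1)$.*

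By (R2), $\gamma^l=O((a^l)_++\omega)$. Also $a^l\le G_{ll}\gamma^l+\omega$. So $a^l=\Theta(\gamma^l)$, and each step raises $\gamma^l$ by $\Theta(\Delta_{l,y})(\gamma^l)^{q-1}$. Lemma 4.1 applied to $\gamma^l$ bounds the clock.

### D.2. Loss Analysis

*Proof of Lemma 4.7.* The *leader* of class $(k,y)$ is the neuron of group $y$ with the largest $a^k$ at the start of task $k$. We prove by induction that the following hold once tasks $1,\dots,k-1$ are complete.

- **(H1)** All neurons have norm $O(\Lambda)$.
- **(H2)** For every $l$, all neurons have $a^l\le\omega$, except the leaders of task $l$ when $l<k$.
- **(H3)** The leaders of the tasks $l<k$ are distinct and have $\gamma^l=\Omega(1)$.
- **(H4)** Each class $(l,y)$ with $l<k$ has clock at most $(1+\kappa)(\alpha b_l)^{-p}$ during task $l$, and $O(1)$ afterwards.

These hold for $k=1$. Now consider task $k$. By (H4) and Lemma 4.4, each new leader starts at a value $\bar a\in[\alpha b_k,\omega]$, with a lead of at least $\alpha/\iota$. By (R3) and (H3), the old leaders have $a^k\le0$, so they differ from the new ones. Coordinates $a^l$ with $l>k$ cannot increase during this task.

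Fix a large constant $A$. In Steps 1–3 we consider the steps taken while all norms are at most $A\Lambda$. The constant $A$ affects only terms of type $\kappa$ and $o(1)$.

*Step 1: old clocks.* Suppose that every old class has used at most $\iota$ units of clock in this task. Since $\iota\omega^p=\kappa$, (R1) shows that the bounds (H2) for $l<k$ at most double. The old leaders keep $a^k\le0$ by (R1). So (R4) applies to them, and the old clocks are $O(1)$. Each step adds $o(1)$, so the level $\iota$ is never reached.

*Step 2: the new leaders.* Let $a$ be the coordinate $a^k$ of the leader of class $(k,y)$. Its other coordinates are at most $\omega$ by Step 1. While $a\ge\bar a/2$, (R2) gives $\|v\|\le\iota^{O(1)}a$. Then (4.2) reads
$$a'=a+(G_{kk}\Delta_{k,y}-E)\,a^{q-1},\qquad0\le E\le\iota^{O(1)}\sum_{l<k}\sum_{y'}\Delta_{l,y'}.$$
Lemma 4.1 applies, and $\sum_tE\le\iota^{O(1)}$ by Step 1. Hence
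$$0<a(t)^{-p}\le\bar a^{-p}-(1+\kappa)\tau_{k,y}(t)+\iota^{O(1)}.$$
Since $\iota^{O(1)}\bar a^p=\kappa$, the bound $a\ge\bar a/2$ persists and $\tau_{k,y}\le(1+\kappa)\bar a^{-p}$.

By (R1), inequality (C.1) holds for the other neurons of the group as long as their $a^k$ is positive. They therefore keep $a^k\le\omega$. This extends (H2) and (H4), so Lemma 4.2 and (4.3) apply.

*Step 3: norms.* By (R2), the neurons that are not leaders have norm at most $\omega$. Let $\tilde M_{l,y}$ be the part of $M_{l,y}$ due to the $2k$ leaders, so that $\tilde M_{l,y}=M_{l,y}+o(1)$. Summing over the leaders, put
$$\Phi=\sum\|v\|^2,\qquad H=\sum\sum_l\gamma^l=O(\sqrt\Phi+1).$$
Equation (4.2) and $\|\cdot\|_q\le\|\cdot\|_{q-1}$ give
$$\Phi'-\Phi=2\sum_{l,y}\Delta_{l,y}\tilde M_{l,y}+O\big((H'-H)^2\big),\qquad \sum_{l,y}\Delta_{l,y}(\tilde M_{l,y})_+^{1-1/q}\le H'-H=o(1).$$

The terms with $\tilde M_{l,y}\le2L_k$ contribute at most $O(\Lambda)(H'-H)$ to $\Phi'-\Phi$. By (4.3), each remaining term is $O(he^{-L_k})$, so these terms total $O(1)$ over the task. Summing over the steps,
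$$\Phi\le O(\Lambda^2)+O(\Lambda)\sqrt\Phi.$$
Thus $\Phi=O(\Lambda^2)$, with a constant independent of $A$. For large $A$ the level $A\Lambda$ is never reached. So Steps 1–3 hold for the whole task, and (H1) follows.

*Step 4: loss.* By (4.3), the clock bound and $ht_k\ge C\alpha^{-p}$, each $M_{k,y}$ reaches $1$ during the first half of the task. Its leader then has $a^k\ge1/2$, so $\gamma^k=\Omega(1)$ from that time on. This extends (H3).

By (R4) and Step 1, all clocks over the second half are $O(1)$. Some iterate therefore has $\frac1N\sum_i|\ell_i'|=O(e^{-L_k})$. Since $Ne^{-L_k}=O(n\alpha^p)=o(1)$, all training margins are positive there. As $\ell(z)\le2|\ell'(z)|$ for $z\ge0$, the loss at that iterate is $O(e^{-L_k})$.

It remains to show that the loss does not increase afterwards. By convexity, the bounds $\sum\|v\|^q=O(L)$ and $|\langle w,\xi_i\rangle|\le1$ hold on the segment between consecutive iterates. Since $q>2$, the network is twice continuously differentiable in $W$. On this segment, $\|\nabla f\|^2+\|\nabla^2f\|=O(B^2L^2)$ for every training input. The Hessian of the loss thus has norm $O(B^2L^2)\le1/\eta_k$, so no gradient step increases the loss. ∎

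*Proof of Theorem 3.6.* (1) By Lemma 4.7, each training example ends task $k$ with loss $O(ne^{-L_k})$. Every represented class therefore has $M_{l,y}\ge L_k-\log n-O(1)$. Moreover $L_k-\log n\ge\log(1/(n\alpha^p))\to\infty$. Lemma 4.3 gives the claim.

(2) Let the buffer lack the label $y$, so that $\Delta_{1,y}=0$ during task 2.

The leader of class $(1,y)$ starts task 2 at $\Lambda(e_1+o(1))$, by Lemma 4.6. It keeps $a^1>0$ by (R4), so it moves only along $e_2$. Its negative coordinate $a^2$ thus obeys (4.4) with the clock $\tau_{2,-y}$. The leader of class $(2,-y)$ grows from at most $\omega$ to at least $1/2$, so $\tau_{2,-y}\to\infty$ by (R1). The leader of class $(1,y)$ therefore ends with $a^2=o(1)$ and $a^1=\Lambda(\sin^2\theta+o(1))$.

Now consider the leader of class $(2,-y)$. During task 2 its coefficient $\gamma^1$ can grow only while $0<a^1\le\omega$, and the old clocks are $O(1)$. With (R3), this gives $v=\gamma^2e_2+o(1)$, and so $a^1=(G_{12}/G_{22})a^2+o(1)$. Class $(2,-y)$ is a constant fraction of the training set, so Lemma 4.7 gives $M_{2,-y}\ge L_2-O(1)$. By (H2), this leader has $(a^2)^q\ge L_2-O(1)$.

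All other positive contributions to $M_{1,y}$ total $o(1)$, again by (H2). Hence
$$M_{1,y}\le L\big(\sin^{2q}\theta-(R|\cos\theta|)^q+o(1)\big)\le-\Omega(L).$$
By Lemma 4.3, a test point of class $(1,y)$ is misclassified with probability $1-o(1)$. This class has probability $1/2$ under $\mathcal D_1$. ∎
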